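# The geometric rate of the extraproximal method: A short proof for convex–concave Lagrange functions with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Trejo, Clempner and Poznyak (2015) for the extraproximal method, which they use to compute Stackelberg/Nash equilibria. The Lagrange function is assumed to be convex–concave, with a saddle point, a $C$-Lipschitz coupling and the quadratic growth invoked in the original proof. We obtain the original contraction factor for every step $\gamma<1/(\sqrt2\,C)$ by bounding one number, the optimal value of the second half-step, from below and from above. The same argument covers $\delta$-strongly convex–concave functions, for which the growth inequality of the original proof can fail by a factor of two. In that case the contraction factor improves to $1/(1+2\gamma\delta)$. An example shows that some curvature assumption is necessary.

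**Keywords:** extraproximal method, Stackelberg games, saddle points, convergence analysis, geometric rate.

## 1. Introduction

The *extraproximal method* (Flåm and Antipin, 1997; Antipin, 2005) is a proximal counterpart of the extragradient method of Korpelevich (1976). Each iteration solves two subproblems with the same center. The first gives a prediction, and the second responds to that prediction. Rate estimates for proximal methods in equilibrium programming go back to Antipin (1995).

Trejo *et al.* (2015) apply the method to a regularized Lagrange function of a Stackelberg–Nash game. Their Theorem 1 states that, for small steps $\gamma$, the squared distance to an equilibrium contracts with the factor

$$
q=1-2\gamma\delta+\frac{4\gamma^2\delta^2}{1+2\gamma\delta-2\gamma^2C^2},\tag{1}
$$

where $\delta$ is the regularization parameter and $C$ is a Lipschitz constant. Their proof also uses convexity and a quadratic growth inequality, which we list explicitly as assumptions. It first estimates the distance between the two half-steps, inserts this estimate into a second combination of proximal inequalities, and finally expands inner products and completes a square.

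Our aim is to reach (1) directly. The prediction bounds the optimal value of the second subproblem from below, and the equilibrium bounds it from above. The triangle inequality turns these two bounds into the rate. No estimate of the distance between the half-steps is needed, and no first-order condition or auxiliary iterate appears.

The ingredients are classical. Using each subproblem once and absorbing the coupling into a square is the mechanism of Nemirovski (2004, Lemma 3.1). See Cohen *et al.* (2021, Proposition 1) for a short version and Quoc *et al.* (2008) for bifunctions. The closest recent work is that of Latafat *et al.* (2026), whose Theorem 2.5 gives, for the same two-step scheme, a Fejér inequality with the coefficient $1-\gamma^2C^2$ and a sublinear rate. Passing from the prediction back to the current iterate is standard in proofs of linear convergence (Tseng, 1995; Gidel *et al.*, 2019), and so is the use of strong convexity at the new iterate (Chambolle and Pock, 2011). Another approach compares the method with an implicit proximal step (Mokhtari *et al.*, 2020; Cevher *et al.*, 2023), at the cost of an extra point and an error estimate.

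We add two things. The first is the reduction of the theorem to two bounds on one value, which gives the shortest complete proof of (1) known to us. The second is a cancellation in the strongly convex–concave case. It yields a factor that is independent of $C$ and never exceeds $q$, with no further estimate.

Section 2 states the problem and the assumptions. Section 3 contains the proof, Section 4 tests the assumptions on two examples, and Section 5 concludes.

## 2. Formulation of the problem

### 2.1. Regularized Lagrange function

In the game of Trejo *et al.* (2015), $x$ is the strategy of the leader, and $y=(\xi,\eta,\lambda)$ collects two vectors of follower strategies and a multiplier $\lambda\ge0$. With $f$ the cost of the leader and $g\le0$ the Nash condition of the followers, they consider

$$
\mathcal L_\delta(x,y)=f(x,\eta)+\frac\delta2\|x\|^2+\lambda\Big[g(\xi,\eta|x)-\frac\delta2\big(\|\xi\|^2+\|\eta\|^2\big)\Big]-\frac\delta2\lambda^2 .\tag{2}
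$$

Neither their convergence proof nor ours uses this particular form. We therefore let $\mathcal L_\delta$ be any function on $Z=X\times Y$ satisfying the assumptions of Section 2.4, where $X$ and $Y$ are nonempty closed convex subsets of Euclidean spaces.

### 2.2. Proximal format

For $w=(w_1,w_2)$ and $v=(v_1,v_2)$ in $Z$, put

$$
\Psi(w,v):=\mathcal L_\delta(w_1,v_2)-\mathcal L_\delta(v_1,w_2).
$$

Then $\Psi(w,v)=-\Psi(v,w)$ and $\Psi(v,v)=0$. An *equilibrium* is a solution of

$$
v^*=\arg\min_{w\in Z}\Big\{\tfrac12\|w-v^*\|^2+\gamma\Psi(w,v^*)\Big\}.\tag{3}
$$

For convex–concave $\mathcal L_\delta$, Lemma 1 below with $\sigma=1/2$ shows that (3) is equivalent to $\Psi(\cdot,v^*)\ge0$. The equilibria are thus the saddle points, whatever the value of $\gamma>0$.

### 2.3. Extraproximal method

Starting from $v_0\in Z$, the method computes

$$
\begin{aligned}
\hat v_n&=\arg\min_{w\in Z}\Big\{\tfrac12\|w-v_n\|^2+\gamma\Psi(w,v_n)\Big\},\\
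v_{n+1}&=\arg\min_{w\in Z}\Big\{\tfrac12\|w-v_n\|^2+\gamma\Psi(w,\hat v_n)\Big\}.
\end{aligned}\tag{4}
$$

Problem (3) and procedure (4) are Eqns. (16), (18) and (20) of Trejo *et al.* (2015), the ones for which their theorem is stated.

### 2.4. Assumptions

Throughout, $\delta>0$ and the following condition holds.

**(A)** Problem (3) has a solution $v^*$. The function $\mathcal L_\delta$ is differentiable in each argument, convex in $x$ and concave in $y$, and

$$
\|\nabla_y\mathcal L_\delta(x,y)-\nabla_y\mathcal L_\delta(x',y)\|\le C\|x-x'\|\qquad(x,x'\in X,\ y\in Y).
$$

Both objectives in (4) are then continuous and strongly convex, so the iterates are well defined. We also require *one* of two curvature conditions.

**(G)** *Growth:* $\Psi(w,v^*)\ge\delta\|w-v^*\|^2$ for all $w\in Z$.

**(S)** *Strong convexity–concavity:* $\mathcal L_\delta(x,y)-\frac\delta2\|x\|^2+\frac\delta2\|y\|^2$ is convex in $x$ and concave in $y$.

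The original proof uses convexity whenever it applies its Lemma 2, and it invokes (G) under the name "strict convexity property". Thus (A) and (G) ask for nothing beyond what that proof uses. Condition (S) is what a Tikhonov term $\frac\delta2(\|x\|^2-\|y\|^2)$ provides when added to a convex–concave function. It does not imply (G), so we treat both.

## 3. Convergence analysis

### 3.1. Auxiliary results

We need two elementary facts. They correspond to Lemmas 2 and 3 of Trejo *et al.* (2015), and we prove them in full.

**Lemma 1.** *Let $\varphi-\sigma\|\cdot\|^2$ be convex on $Z$, and let $z$ minimize $\varphi$ on $Z$. Then $\varphi(w)\ge\varphi(z)+\sigma\|w-z\|^2$ for all $w\in Z$.*

*Proof.* For $0<t<1$,

$$
\varphi(z)\le\varphi\big((1-t)z+tw\big)\le(1-t)\varphi(z)+t\varphi(w)-\sigma t(1-t)\|w-z\|^2 .
$$

Subtract $\varphi(z)$, divide by $t$, and let $t\to0$. ∎

**Lemma 2.** *Under (A), all $u,p,s\in Z$ satisfy*

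$$
\Psi(s,u)-\Psi(p,u)-\Psi(s,p)\le C\|p-u\|\,\|s-p\|.
$$

*Proof.* For $x\in X$, the function $h_x=\mathcal L_\delta(x,\cdot)-\mathcal L_\delta(p_1,\cdot)$ has a gradient of norm at most $C\|x-p_1\|$. The left-hand side equals

$$
\big[h_{s_1}(u_2)-h_{s_1}(p_2)\big]-\big[h_{u_1}(s_2)-h_{u_1}(p_2)\big].
$$

By the mean value theorem, this is at most $C\|s_1-p_1\|\|u_2-p_2\|+C\|u_1-p_1\|\|s_2-p_2\|$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives the claim. ∎

### 3.2. Main convergence theorem

**Theorem 1.** *Assume (A) and either (G) or (S). Let $\gamma>0$ satisfy $2\gamma^2C^2<1$, and define $q$ by (1). Then $0<q<1$, and the iterates (4) satisfy*

$$
\|v_{n+1}-v^*\|^2\le q\,\|v_n-v^*\|^2,\qquad\text{hence}\qquad\|v_n-v^*\|^2\le q^n\|v_0-v^*\|^2 .
$$

*Under (S), the same holds with $q$ replaced by $1/(1+2\gamma\delta)$, which is at most $q$.*

*Proof.* Write $u=v_n$, $p=\hat v_n$ and $s=v_{n+1}$. The points $p$ and $s$ minimize, respectively,

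$$
F(w)=\|w-u\|^2+2\gamma\Psi(w,u),\qquad H(w)=\|w-u\|^2+2\gamma\Psi(w,p).
$$

Set

$$
(\alpha,\beta,b)=\begin{cases}(0,\ 2\gamma\delta,\ 1-2\gamma^2C^2)&\text{under (G)},\\[2pt](\gamma\delta,\ \gamma\delta,\ 1/2)&\text{under (S)}.\end{cases}
$$

In both cases $0<b\le1-\gamma^2C^2$, and Lemma 1 applies to $F$ and $H$ with $\sigma=1+\alpha$. Moreover, $2\gamma\Psi(p,v^*)\ge\beta\|p-v^*\|^2$. Under (G) this is the assumption, and under (S) it is Lemma 1 for problem (3) with $\sigma=(1+\gamma\delta)/2$.

*Lower bound for $H(s)$.* Since $H(p)=\|p-u\|^2$, Lemma 1 for $F$ and Lemma 2 give

$$
\begin{aligned}
H(s)&=H(p)+\big[F(s)-F(p)\big]-2\gamma\big[\Psi(s,u)-\Psi(p,u)-\Psi(s,p)\big]\\
&\ge\|p-u\|^2+\|s-p\|^2-2\gamma C\|p-u\|\,\|s-p\|\ \ge\ b\,\|p-u\|^2 .
\end{aligned}\tag{5}
$$

*Upper bound for $H(s)$.* Lemma 1 for $H$ and the skew-symmetry of $\Psi$ give

$$
H(s)+(1+\alpha)\|s-v^*\|^2\le H(v^*)\le\|u-v^*\|^2-\beta\|p-v^*\|^2 .\tag{6}
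$$

*Comparison.* By the triangle and Cauchy–Schwarz inequalities,

$$
\|u-v^*\|^2\le\Big(\frac1b+\frac1\beta\Big)\big(b\|p-u\|^2+\beta\|p-v^*\|^2\big).
$$

Hence (5) and (6) yield

$$
(1+\alpha)\|s-v^*\|^2\le\Big(1-\frac{\beta b}{\beta+b}\Big)\|u-v^*\|^2 .\tag{7}
$$

Under (G), the factor on the right is exactly $q$. Under (S), it is $(1+\gamma\delta)/(1+2\gamma\delta)$, and $1+\gamma\delta$ cancels against $1+\alpha$. Finally,

$$
\frac1{1-q}=\frac1{2\gamma\delta}+\frac1{1-2\gamma^2C^2}\ge\frac1{2\gamma\delta}+1,
$$

so $1/(1+2\gamma\delta)\le q<1$. ∎

**Remark 1.** The original statement takes $\delta\in(0,1)$ and asks for some threshold

$$
\gamma_0<\min\Big\{\frac1{\sqrt2\,C_0},\ \frac{1+\sqrt{1+2C_0^2}}{2C_0^2}\Big\}.
$$

It uses the letter $C$ both for this minimum and for the Lipschitz constant. Its proof shows that the $C$ in (1) is the Lipschitz constant $C_0$. The minimum always equals its first entry, so Theorem 1 allows *every* positive $\gamma_0$ below it, for every $\delta>0$. Taking $b=1-\gamma^2C^2$ in (7) also gives geometric convergence for all $\gamma<1/C$.

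**Remark 2.** The proof uses four facts, each once: the minimality of $p$, the minimality of $s$, the growth at $v^*$, and Lemma 2. The original proof uses its proximal inequality four times and its Lipschitz-type inequality twice, in addition to the growth.

With $\alpha=0$, the combination of (5) and (6) is the classical extragradient estimate credited in Section 1. Under (S), that estimate alone makes the factor in (7) at least $1-\gamma\delta$, which exceeds $q$ for small $\gamma$. The missing half of the curvature is the term $\alpha\|s-v^*\|^2$, which Lemma 1 supplies at no extra cost.

## 4. Examples

**Example 1.** Let $X=Y=\mathbb R$ and

$$
\mathcal L_\delta(x,y)=\frac\delta2(x^2-y^2)+\kappa xy,\qquad\kappa\ge0 .
$$

Conditions (A) and (S) hold with $C=\kappa$ and $v^*=0$. Since $\Psi(w,0)=\frac\delta2\|w\|^2$, condition (G) fails by a factor of two.

Identify $(x,y)$ with $x+iy$. Then (4) becomes

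$$
\hat v_n=\frac{v_n+i\gamma\kappa v_n}{1+\gamma\delta},\qquad v_{n+1}=\frac{v_n+i\gamma\kappa\hat v_n}{1+\gamma\delta},
$$

so each iteration multiplies the squared distance by

$$
\frac{(1+\gamma\delta-\gamma^2\kappa^2)^2+\gamma^2\kappa^2}{(1+\gamma\delta)^4}.
$$

For $\kappa=0$ this is $1/(1+2\gamma\delta+\gamma^2\delta^2)$. The factor $1/(1+2\gamma\delta)$ is therefore optimal under (S) to first order in $\gamma\delta$. For fixed $\gamma$ and $\kappa\to\infty$ the expression is unbounded, so the coupling must be controlled.

The prediction is needed as well. Without it the factor is

$$
\frac{1+\gamma^2\kappa^2}{(1+\gamma\delta)^2}=1-2\gamma\delta+(3\delta^2+\kappa^2)\gamma^2+O(\gamma^3).
$$

Since $q=1-2\gamma\delta+4\delta^2\gamma^2+O(\gamma^3)$, this exceeds $q$ when $\kappa>\delta$ and $\gamma$ is small.

**Example 2.** The form (2) does not by itself guarantee the rate. Let $x,\xi,\eta\in[0,1]$, $f(x,\eta)=\delta\eta/2$ and $g\equiv0$, which corresponds to followers with zero costs. All costs are convex, the derivatives of $\mathcal L_\delta$ are Lipschitz on bounded sets, and $\nabla_y\mathcal L_\delta$ does not depend on $x$.

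The function $\mathcal L_\delta$ is strictly decreasing in $\lambda$, and at $\lambda=0$ it equals $\frac\delta2(x^2+\eta)$. The solutions of (3) are therefore the points $(x,\xi,\eta,\lambda)=(0,\xi,1,0)$.

Start from $v_0=0$ with $\gamma\delta\le2$. Both half-steps return $(0,0,\gamma\delta/2,0)$. For every equilibrium $v^*=(0,\xi,1,0)$,

$$
\frac{\|v_1-v^*\|^2}{\|v_0-v^*\|^2}=\frac{(1-\gamma\delta/2)^2+\xi^2}{1+\xi^2}\ge1-\gamma\delta .
$$

For any fixed $C$, this exceeds $q$ for all small $\gamma$. Some curvature assumption is thus a necessary part of the theorem. For a particular Markov chain game, the conditions of Section 2.4 have to be checked separately.

## 5. Conclusion

For a convex–concave Lagrange function with a saddle point, Lipschitz coupling and quadratic growth, the rate of Trejo *et al.* (2015) follows from the two bounds (5) and (6) on the optimal value of the second half-step. The proof is valid for all $\gamma<1/(\sqrt2\,C)$. When the growth condition is replaced by $\delta$-strong convexity–concavity, the same two bounds give the factor $1/(1+2\gamma\delta)$.
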